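# Certifying Superhuman Classifiers Beyond Mean Agreement Takes $K^{(1+o(1))K^2}$ Items

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can be certified as superhuman without oracle labels if its accuracy exceeds an upper bound on that of the average annotator. Xu, Walder and Xu obtain such a bound from one number, the mean agreement between annotators. Annotation data also record who gave each label, and the best bound these records imply can be much lower. We determine the worst-case cost of this improvement.

Suppose that each item receives two binary labels from a pool of $K$ annotators. With $K^{(1-\varepsilon)K^2}$ items, no adaptive procedure has an asymptotically better guarantee than a formula in the mean agreement. With $K^{(1+\varepsilon)K^2}$ items, the best bound is attained. For any fixed numbers of classes and of labels per item, the same all-or-nothing transition occurs at $D^{(1+o(1))D}$ items, where $D$ is the number of observable parameters. Independent label noise makes the sample size polynomial, but the improvement is then still NP-hard.

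## 1 Introduction

A claim that a model outperforms people needs an estimate of how well people perform. This is difficult when the only available labels come from the people being evaluated. Xu, Walder and Xu (2021) showed that positively correlated annotators with mean agreement $a$ have average oracle accuracy at most $\sqrt a$. They used this to certify several language models from their published scores.

Their bound discards most of the data. One could instead tabulate the labels of every pair of annotators and maximize the average accuracy over all joint distributions consistent with the tables. The answer can be as low as $a$, in which case the certified human error at least doubles. Since the tables have only $O(K^2)$ entries, one might expect a polynomial number of items to be enough.

In this paper, we show that the number needed is superexponential, and we find its leading exponent exactly. Our results are *i)* a family of annotator pools on which every valid procedure misses almost the whole possible improvement, *ii)* a matching upper bound, which gives a sharp threshold for every fixed number of labels per item, and *iii)* an NP-hardness result that persists under label noise. The lower bounds hold even for procedures that rely on positive correlation.

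## 2 Related Work

One line of work treats repeated labels as anonymous. The sharp relation between pairwise agreement and majority share is the inequality of Cover and Hart (1967). Ishida et al. (2023) and Ushio, Ishida and Sugiyama (2025) estimate the Bayes error from repeated labels. Tian, Kong and Valiant (2017) and Lin et al. (2026) give minimax rates for mixtures of anonymous counts. Theorem 1 below collects classical facts of this kind.

Sharp bounds from named marginals are linear programs (Hailperin 1965; Boros and Lee 2021). Kaski, Mannila and Mohapatra (2026) prove that the optimal bounds on a union probability are NP-hard to compute. Combining the program with a confidence box, as in Theorem 2, is standard; see Bhardwaj, Singh and Bhardwaj (2026). Approximately matching marginals can be made to match exactly at polynomial cost if the target is uniform (O'Donnell and Zhao 2018), or if both distributions may move (Huang and Viola 2019). We know of no earlier sample lower bound for the present problem that grows with $K$.

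Our construction borrows two ideas. The growth mechanism in Lemma 4 adapts the large threshold weights of Håstad (1994) and the ill-conditioned matrices of Alon and Vũ (1997). Podolskii (2009) gave a higher-degree version with an unspecified constant in the exponent. Lemma 3 is a variant of the private circuits of Ishai, Sahai and Wagner (2003), and Broadbent and Grilo (2020) used similar hiding for a quantum marginal problem. Our task is to turn ill-conditioning into the full accuracy gap while wasting almost none of the $D$ parameters.

## 3 Evaluation Theory

### 3.1 Problem Statement

Fix the number of classes $C\ge2$, the number of labels per item $k\ge2$, and $\delta\in(0,1/2)$. Implied constants may depend on these, and $o(1)$ refers to $K\to\infty$. We write $[\cdot]$ for the indicator of a statement.

A *panel* is a law $Q$ of the labels $\ell=(\ell_1,\dots,\ell_K)\in\{1,\dots,C\}^K$. A *world* is a joint law of $\ell$ and the oracle label $\ell_\star$. Its *average accuracy* is $K^{-1}\sum_i\mathbb P(\ell_i=\ell_\star)$. A world is *admissible* if the indicators $[\ell_i=\ell_\star]$ have nonnegative pairwise covariances. This is the assumption of Xu et al.

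A *certifier* receives $N$ independent items and requests at most $k$ labels for each. It may choose annotators adaptively and revisit items. It is *valid* if, in every admissible world, its output is at least the average accuracy with probability at least $1-\delta$.

Let $\operatorname{pl}(\ell)$ be the share of the most frequent label in $\ell$. The largest average accuracy of any world consistent with the observable marginals is

$$\mathcal U^\star(Q)=\max\{\mathbb E_{Q'}\operatorname{pl}(\ell):\ Q'\text{ has the same }k\text{-wise marginals as }Q\}.$$

The *minimax excess* $\mathcal E(K,N)$ is the infimum of the $e\ge0$ for which some valid certifier outputs at most $\mathcal U^\star(Q)+e$, with probability at least $1-\delta$, in every admissible world. The number of observable parameters, counting the total mass, is

$$D=\sum_{j=0}^k\binom Kj(C-1)^j .$$

### 3.2 An Upper Bound from Anonymous Labels

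For a law $\pi$ on probability vectors $q\in\mathbb R^C$, let $M(\pi)=\mathbb E\max_yq_y$. Define

$$\gamma=\max\{M(\pi_1)-M(\pi_0):\ \pi_0,\pi_1\text{ have equal moments up to degree }k\},$$

$$u(a)=\tfrac1C+\sqrt{\left(1-\tfrac1C\right)\left(a-\tfrac1C\right)}.$$

**Theorem 1 (Anonymous Bounds).** *A panel with mean agreement $a=K^{-2}\sum_{i,j}\mathbb P(\ell_i=\ell_j)$ satisfies*

$$a\le\mathcal U^\star(Q)\le u(a)\le\sqrt a .$$

*Moreover $\mathcal E(K,N)\le\gamma+O(N^{-1/2})$. The constant $\gamma$ is positive, and equals $(1-1/C)/4$ when $k=2$.*

**Proof.** Let $\bar q$ be the uniform probability vector and $e_y$ a vertex of the simplex. Cauchy–Schwarz applied to $q_y-1/C=\langle q-\bar q,e_y-\bar q\rangle$ gives the second inequality in

$$\|q\|^2\le\max_yq_y\le u(\|q\|^2). \tag{1}$$

The vote shares of any panel with mean agreement $a$ have $\mathbb E\|q\|^2=a$, and $u$ is concave. This bounds $\mathcal U^\star$. Cauchy–Schwarz also gives $u(a)\le\sqrt a$.

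By Hahn–Banach duality, $\gamma$ is twice the uniform distance from $\max_yq_y$ to the polynomials of degree at most $k$. Hence $\gamma>0$, and some such polynomial $h$ satisfies $0\le h(q)-\max_yq_y\le\gamma$. The labels of $k$ annotators drawn uniformly with replacement give a bounded unbiased estimate of $h$ at an item's vote shares. Averaging and adding a Hoeffding margin bounds $\mathcal E$.

For $k=2$, write $a=1/C+\theta(1-1/C)$ and let $y$ be a uniform class. Consider

$$\pi_0:\ q=\begin{cases}e_y&\text{with probability }\theta,\\ \bar q&\text{otherwise,}\end{cases}\qquad \pi_1:\ q=\bar q+\sqrt\theta\,(e_y-\bar q). \tag{2}$$

These laws have equal means and covariances, with $\mathbb E\|q\|^2=M(\pi_0)=a$ and $M(\pi_1)=u(a)$. By (1) they are extremal. Thus $\gamma=(1-1/C)\max_\theta(\sqrt\theta-\theta)=(1-1/C)/4$. ∎

### 3.3 An Upper Bound from Named Labels

Call a panel *$\rho$-noisy* if it arises from another panel by independently replacing each label, with probability $\rho$, by a uniform label.

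**Theorem 2 (Linear Programming Bound).** *Let $N\ge D$ and $t=\sqrt{\log(2D/\delta)/(2\lfloor N/D\rfloor)}$. There is a certifier whose output, for every panel $Q$, satisfies*

$$\mathcal U^\star(Q)\le\widehat{\mathcal U}\le\mathcal U^\star(Q)+2D^{D/2+1}\,t$$

*with probability at least $1-\delta$. If $Q$ is $\rho$-noisy, the last term can be replaced by $O_\rho(K^{2k}t)$.*

**Proof.** Let $\phi(\ell)$ list the $D$ monomials $\prod_{i\in I}[\ell_i=y_i]$ with $|I|\le k$ and all $y_i<C$. They are linearly independent, and $\mu=\mathbb E_Q\phi$ encodes the $k$-wise marginals. Call $h\in\mathbb R^D$ feasible if $\langle h,\phi(\ell)\rangle\ge\operatorname{pl}(\ell)$ for every $\ell$.

By duality, $\mathcal U^\star(Q)$ is the minimum of $\langle h,\mu\rangle$ over feasible $h$. It is attained at a vertex $h^*$, which solves a nonsingular $0/1$ system with right side in $[0,1]^D$. Cramer's rule and Hadamard's inequality give $\|h^*\|_1\le D^{D/2+1}$.

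Estimate each coordinate of $\mu$ from $\lfloor N/D\rfloor$ items. Output the infimum of $\langle h,\hat\mu\rangle+t\|h\|_1$ over feasible $h$. With probability at least $1-\delta$ we have $\|\hat\mu-\mu\|_\infty\le t$. The output then lies between $\mathcal U^\star$ and $\mathcal U^\star+2t\|h^*\|_1$.

A $\rho$-noisy panel is a mixture of product laws that give each label probability at least $\rho/C$. The function $F=\langle h^*,\phi\rangle$ is nonnegative and has mean at most one under one of these laws. Its conditional means given at most $k$ labels are therefore at most $(C/\rho)^k$. Its Hoeffding decomposition thus has $O(K^k)$ bounded terms, so $\|F\|_\infty=O_\rho(K^k)$. Each coordinate of $h^*$ is an alternating sum of at most $2^k$ values of $F$. Hence $\|h^*\|_1=O_\rho(K^{2k})$. ∎

### 3.4 A Lower Bound for Every Certifier

We build two panels whose annotators nearly always copy a few leaders. Their rare deviations encode a sign $\beta$, together with a proof that the leaders' votes have a prescribed form whenever $\beta=+1$. The exact marginals determine $\beta$, but samples reveal almost nothing about it.

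We need two lemmas, both proved in Appendix A. The first hides a computation. A *gate system* on visible bits $x$ and hidden bits $w$ is a list of conditions of the forms $w_i=x_j$, $w_i=1$, or $w_i=\operatorname{NAND}(w_j,w_l)$ with $j\ne l$. Acceptance by a Boolean circuit is expressed by a gate system of proportional size.

**Lemma 3 (Hiding).** *A system of $g$ gates has a randomized encoding of its solutions $(x,w)$ into $O(g)$ auxiliary bits $z$, and a decoding map $w(z)$. Each gate has $O(1)$ linear equations in $(x,z)$, of bounded length and with bounded integer coefficients, such that:*

1. *Every encoded solution satisfies all the equations.*
2. *If a $0/1$ vector $(x,z)$ satisfies the equations of a gate, then $(x,w(z))$ satisfies that gate.*
3. *Each auxiliary bit is assigned at most one visible bit, its anchor. The law of any $k$ auxiliary bits depends on $(x,w)$ only through their anchors, and is computable in polynomial time.*

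The second lemma encodes the sign. Take $m$ groups, each with $p(C-1)$ *slots*. A *display* gives each slot $f$ a vector $\xi_f\in\{\pm1\}^n\cup\{0\}$. A slot is *lit* if its vector is nonzero, and each group has at most one lit slot. A *reading* of a group at position $t$ reports its lit slot $f$, if any, and the entry $\xi_f(t)$.

**Lemma 4 (Two Displays).** *Fix $b\ge k$ and let $m=b^{2k}$. There is an integer $\Delta=\Delta(b,k)$ such that the following holds whenever $\Delta\mid p$ and $n=2^d$. There are laws $\nu_{+1},\nu_{-1}$ on displays, and numbers $S,\eta$ with*

$$S=\bigl(1-O(1/b)\bigr)\frac{(mp(C-1)n)^k}{k!},\qquad \log\frac1\eta\ge\Bigl(\frac12-\frac2d\Bigr)S\log n^k,$$

*such that:*

1. *One polynomial $W(\xi)$ of degree $k$ equals $\beta$ on the support of $\nu_\beta$, for both signs $\beta$.*
2. *The probabilities $p_\pm$ of any outcome of any $k$ readings satisfy $|p_+-p_-|\le S\eta\,(p_++p_-)$.*
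3. *Each group has a lit slot with probability at most $4k/m$.*
4. *The displays in the two supports have codes of $O(\log S)$ bits. A circuit of size $O_b(n\log n+\operatorname{poly}(p,d))$ recognizes the codes and computes $\beta$, the lit slots and their vectors.*

**Theorem 5 (Indistinguishable Panels).** *Let $\pi_0,\pi_1$ have equal moments up to degree $k$, with $M(\pi_0)<M(\pi_1)$. Let $0<\varepsilon<1$. For all large $K$ there are admissible worlds $0$ and $1$, with panels $Q_0$ and $Q_1$, such that:*

* *(a) $\mathcal U^\star(Q_0)\le M(\pi_0)+\varepsilon$.*
* *(b) World $1$ has average accuracy at least $M(\pi_1)-\varepsilon$. Both panels have mean agreement within $\varepsilon$ of $\mathbb E_{\pi_0}\|q\|^2$.*
* *(c) For $N\le D^{(1-\varepsilon)D}$, the output laws of any certifier in the two worlds have total variation distance $o(1)$.*

**Proof.** Fix $\zeta=\varepsilon/4$. Then choose a sufficiently large constant $b$, and put $m=b^{2k}$.

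*Leaders.* Let $P_1$ be the law of $m$ labels drawn independently from a common $q\sim\pi_1$. Among laws with the same $k$-wise marginals, let $P_0$ minimize $\mathbb E\operatorname{pl}$. By averaging over permutations, take $P_0$ exchangeable.

Drawing from $\pi_0$ gives one candidate for this minimum, and empirical vote shares have expected Euclidean error at most $m^{-1/2}$. Together with Jensen's inequality, this gives

$$\mathbb E_{P_0}\operatorname{pl}\le M(\pi_0)+m^{-1/2},\qquad M(\pi_1)\le\mathbb E_{P_1}\operatorname{pl}\le M(\pi_1)+m^{-1/2}. \tag{3}$$

In world $i$, draw a bit $x_0$ with mean $\zeta$. If $x_0=1$, the leaders' labels are $v=(1,\dots,1)$. Otherwise $v\sim P_i$. Set $\beta=+1$ in world $0$ and $\beta=-1$ in world $1$. Both worlds satisfy

$$x_0=1\ \Rightarrow\ v=(1,\dots,1),\qquad (x_0=0,\ \beta=+1)\ \Rightarrow\ v\in\operatorname{supp}P_0. \tag{4}$$

Suppose that a law of $(x_0,v)$ satisfies (4) with $\beta=+1$, has $\mathbb Ex_0=\zeta$, and gives $v$ the same $k$-wise marginals as world $0$. We claim that

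$$\mathbb E\operatorname{pl}(v)\le M(\pi_0)+m^{-1/2}+\zeta. \tag{5}$$

Indeed, the law $P$ of $v$ given $x_0=0$ has the marginals of $P_0$ and is supported within $\operatorname{supp}P_0$. So $P_0+\tau(P_0-P)$ is also a law with those marginals for small $\tau>0$. Minimality gives $\mathbb E_P\operatorname{pl}\le\mathbb E_{P_0}\operatorname{pl}$, and (5) follows.

*Teams.* Split the annotators into $m$ groups whose sizes differ by at most one. Group $j$ has a leader who answers $v_j$. Every annotator copies the leader except as specified below.

Choose $n=2^d\asymp K/\log^2K$. Let $p$ be the largest multiple of $\Delta$ with $p(n+2)\le(1-1/b)K/m$, so that $p\asymp\log^2K$. Each group contains $p$ disjoint *teams* of non-leaders. A team has one member $\ell_t$ for each of the $n$ positions, and two markers $\ell_+,\ell_-$. A slot is a pair $f=(\text{team},y)$ with $y<C$.

Draw $\xi\sim\nu_\beta$ independently of $(x_0,v)$. If $f=(\text{team},y)$ is lit, its markers answer $\ell_+=y$ and $\ell_-=C$. Member $t$ answers $y$ if $\xi_f(t)=1$, and $C$ otherwise. The statistics

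$$G^+_{f,t}=[\ell_t=y]-[\ell_-=y],\qquad G^-_{f,t}=[\ell_+=y]-[\ell_t=y]$$

are then the indicators of $\xi_f(t)=+1$ and $\xi_f(t)=-1$, whether or not $f$ is lit.

*The hidden proof.* Take as visible bits:

- the bit $x_0$ and the indicators $[v_j=y]$;
- for each slot, its flag $G^+_{f,t}+G^-_{f,t}$, which does not depend on $t$;
- for each group and position $t$, the sum of $G^+_{f,t}$ over the group's slots.

A circuit takes the code of a display as hidden input. It checks (4), and checks that the flags and sums are those of the coded display. By Lemma 4 its size is $O_b(n\log n)=o(K)$. Encode its computation by Lemma 3.

Each auxiliary bit, and also $x_0$, is carried by $m$ fresh pairs of annotators from one group. Use group $j$ if the bit's anchor is an indicator of $v_j$, and the first group otherwise. There is room, because only $o(K)$ carriers are needed. When the bit is one, a uniformly chosen pair answers $(1,2)$. The bit therefore equals

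$$\sum_{\text{its pairs }(i,i')}\bigl([\ell_i=1]-[\ell_{i'}=1]\bigr). \tag{6}$$

This defines $Q_0$ and $Q_1$. Every annotator differs from the leader with probability at most $4k/m$.

*Proof of (a).* Let $Q'$ have the same $k$-wise marginals as $Q_0$. Each $G^\pm_{f,t}$, visible bit and auxiliary bit is given by a formula that is an integer combination of single-label indicators. For such a statistic $X$, the product $X(X-1)$ is nonnegative, and its mean depends only on pairwise marginals. That mean is zero, so $X\in\{0,1\}$ almost surely under $Q'$. The same argument applied to squared residuals shows that all the linear equations hold under $Q'$.

By Lemma 3, the circuit accepts a decoded code, with some sign $\beta'$. A slot with flag zero has all $G^\pm_{f,t}=0$. The sums then determine the entries of each group's only lit slot. Thus $G^+-G^-$ is exactly the coded display, and $W(G^+-G^-)=\beta'$.

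Since $W$ has degree $k$, its mean under $Q'$ equals its mean under $Q_0$, which is one. Hence $\beta'=+1$ almost surely, and (5) applies. The probabilities of differing from a leader are also fixed by the marginals. Allowing for unequal group sizes,

$$\mathbb E_{Q'}\operatorname{pl}(\ell)\le M(\pi_0)+m^{-1/2}+\zeta+\frac{4k}m+\frac mK\le M(\pi_0)+\varepsilon.$$

*Admissibility and (b).* In both worlds, let $\ell_\star$ be the leaders' plurality vote, with ties broken uniformly. The indicators $I_j=[v_j=\ell_\star]$ are exchangeable, and their average is $\operatorname{pl}(v)$.

We have $M(\pi_1)<1$, since otherwise $\mathbb E\|q\|^2=1$ would force $M(\pi_0)=1$. Conditioning on $x_0$ and using (3), for large $m$,

$$\operatorname{Var}\operatorname{pl}(v)\ge\zeta(1-\zeta)\bigl(1-M(\pi_1)-m^{-1/2}\bigr)^2\ge c,$$

where $c>0$ does not depend on $m$. Exchangeability gives $\operatorname{Var}I_j\ge c$ and $\operatorname{Cov}(I_i,I_j)\ge c-1/m$. Replacing two leaders by members of their groups changes a covariance by at most $16k/m$. All covariances are therefore at least $c/2$, so both worlds are admissible.

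In world $1$, every annotator has accuracy at least $M(\pi_1)-4k/m$ by (3). In either world, distinct leaders agree with probability $\zeta+(1-\zeta)\mathbb E\|q\|^2$. The mean agreement differs from this by $O(1/m)$. This proves (b).

*Proof of (c).* Fix at most $k$ annotators. By Lemma 3 and the placement of the carriers, their labels can be generated from $x_0$, their own leaders' labels, and at most $k$ readings. The generating rule is the same in both worlds. The bit $x_0$ and those leaders' labels have the same joint law in both worlds, and are independent of the display. By Lemma 4, the probabilities of any joint outcome of the annotators' labels therefore satisfy

$$|p_+-p_-|\le S\eta\,(p_++p_-). \tag{7}$$

Our parameters give $S=(1-O(1/b))D$ and $\log n^k=(1-o(1))\log D$. For large $b$ and $K$, it follows that $\eta^2\le D^{-(1-\varepsilon/2)D}$.

Given the transcript so far, the probability of the next requested label is a quotient of two probabilities covered by (7). It differs between the worlds by a factor $1+O(S\eta)$. Each request thus contributes $O(S^2\eta^2)$ to the Kullback–Leibler divergence. By the chain rule, the total is

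$$O(NS^2\eta^2)=O\bigl(D^{2-\varepsilon D/2}\bigr)=o(1).$$

Pinsker's inequality completes the proof. ∎

### 3.5 Finite Sample Analysis

**Theorem 6 (All-or-Nothing Threshold).** *Fix $0<\varepsilon<1$ and let $K,N\to\infty$. Then*

$$\mathcal E(K,N)\longrightarrow\begin{cases}\gamma&\text{if }N\le D^{(1-\varepsilon)D},\\ 0&\text{if }N\ge D^{(1+\varepsilon)D}.\end{cases}$$

*For $k=2$, the threshold is $K^{(1+o(1))(C-1)^2K^2}$ and the excess below it is $(1-1/C)/4$.*

**Proof.** Theorems 1 and 2 give the upper bounds. For the lower bound, apply Theorem 5 to a pair attaining $\gamma$, with any $0<\varepsilon'<\varepsilon$.

In world $1$, a valid certifier outputs at least $M(\pi_1)-\varepsilon'$ with probability at least $1-\delta$. It therefore does so in world $0$ with probability at least $1-\delta-o(1)$. If its excess is $e$, it also outputs at most $M(\pi_0)+\varepsilon'+e$ there with probability at least $1-\delta$. These events intersect because $\delta<1/2$. So $e\ge\gamma-2\varepsilon'$, and we let $\varepsilon'\to0$. ∎

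### 3.6 Limits on Certifying Superhuman Models

In the meta-analysis of Xu et al., a model enters only through its reported score. We grant a test the model's exact oracle accuracy $L$, though not its individual predictions. Call the test *sound* if it declares the model superhuman with probability at most $\delta$ in every admissible world whose average accuracy is at least $L$.

**Corollary 7 (Certification Frontier).** *Let $k=2$, $1/C<a<L<u(a)$, and let $\varepsilon>0$ be small. For large $K$, some admissible world has mean agreement within $\varepsilon$ of $a$, and pairwise marginals that prove a margin of at least $L-a-\varepsilon$ for the model. In this world, every sound test using at most $D^{(1-\varepsilon)D}$ items certifies the model with probability at most $\delta+o(1)$.*

**Proof.** Apply Theorem 5 to the pair (2), with $\varepsilon<u(a)-L$. Part (a) gives the margin in world $0$. By (b), a declaration in world $1$ would be false. Part (c) transfers the bound $\delta$ to world $0$. ∎

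By Theorem 1, any fixed $L>u(a)$ can be certified with a number of items independent of $K$. So $u(a)$ is the exact worst-case frontier below the threshold. It tends to the bound $\sqrt a$ of Xu et al. as $C\to\infty$.

Noise removes the statistical barrier by Theorem 2, but a computational barrier remains.

**Theorem 8 (Hardness for Noisy Panels).** *Let $k=2$, $1/C<a<1$ and $0<\varepsilon<(u(a)-a)/2$. For some constant $\rho>0$, the following promise problem is NP-hard. The input is the exact pairwise marginals of a $\rho$-noisy panel $Q$ with mean agreement within $\varepsilon$ of $a$. The task is to distinguish:*

- *$\mathcal U^\star(Q)\le a+\varepsilon$;*
- *some admissible world with these marginals has average accuracy at least $u(a)-\varepsilon$.*

**Proof.** The PCP theorem (Arora et al. 1998) gives $c_0>0$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies at least a fraction $c_0$ of the clauses.

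Use the leaders of Theorem 5 for the pair (2), with a rational tolerance below $\varepsilon/3$. Perturb $\theta$ slightly so that $\sqrt\theta$ is rational, and choose $P_0$ rational. Omit the teams. The hidden inputs are now a sign $\beta$ and an assignment. A constant number of gates enforce (4). For each clause, a constant number of gates enforce that the clause is true if $\beta=-1$. Carry the bits as in (6), taking $K$ to be a multiple of $m$ linear in the formula size.

Generate $Q_0$ with $\beta=+1$ and any assignment. Output the pairwise marginals of its $\rho$-noisy version. Lemma 3 lets us compute them in polynomial time.

If the formula is satisfiable, generate world $1$ with $\beta=-1$ and a satisfying assignment. By Lemma 3, its pairwise marginals equal those of $Q_0$, and adding noise preserves this equality. Noise changes accuracies and covariances by $O(\rho)$, so the second alternative holds for small $\rho$.

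Suppose instead that every assignment falsifies a fraction $c_0$ of the clauses, and let $Q'$ have the output marginals. Each statistic $X(X-1)$ and each squared residual is a nonnegative integer with mean $O(\rho)$, uniformly in the formula. Decode, treating values outside $\{0,1\}$ as zero. Each gate then fails with probability $O(\rho)$. Averaging over clauses gives $c_0\,\mathbb P(\beta=-1)=O(\rho)$.

The laws of $(x_0,v)$ lie in a fixed compact simplex. As $\rho\to0$, every limit point, over all such formulas and all $Q'$, satisfies the hypotheses of (5). Also, each annotator differs from the leader with probability at most $1/m+2\rho$. Thus $\mathbb E_{Q'}\operatorname{pl}(\ell)\le a+\varepsilon$ for a sufficiently small constant $\rho$. ∎

## 4 Examples and Discussion

**RQ1: Do published scores fall in the difficult range?** We take $a$ to be the square of the empirical upper bound reported by Xu et al., which uses agreement between distinct annotators.

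| Task | $a$ | $u(a)$ | $\sqrt a$ | Their listed scores in $(a,u(a))$ |
|---|---|---|---|---|
| SST-5 | 0.436 | 0.634 | 0.660 | 0.492, 0.510, 0.555, 0.591 |
| SST-2 | 0.882 | 0.937 | 0.939 | none |
| SNLI | 0.773 | 0.875 | 0.879 | 0.821, 0.855 |

Six of their eight uncertified scores lie in the range of Corollary 7. The table concerns pairwise information only, although these datasets have three or five labels per item.

**RQ2: What should additional annotation effort buy?** In the worst case, more items soon stop helping, while more labels per item continue to help. Sampling $k$ annotators estimates an item's vote shares with expected error at most $k^{-1/2}$. Hence $\gamma\le k^{-1/2}$, whatever the size of the pool.

**RQ3: What is not claimed?** The results are asymptotic in $K$, and the hard panels are engineered. They do not show that annotator identities are useless on a particular dataset. Positive correlation could also imply a bound below $\mathcal U^\star$. Our lower bounds hold for that smaller target as well, but Theorem 2 attains only $\mathcal U^\star$.

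## 5 Conclusions

We determined how far agreement-based bounds on human accuracy can be improved in the worst case. With two labels per item, $\sqrt a$ can be replaced by $u(a)$ at no cost. Any further constant improvement in the minimax excess needs $D^{(1-o(1))D}$ items, and $D^{(1+o(1))D}$ items remove the excess entirely. For noisy panels, polynomially many items suffice, but the improvement is NP-hard to compute.

## Broader Impact

Failure to certify a model is weak evidence that it performs below human level. In our examples the model is better by a constant margin, and the observable marginals prove it, yet no feasible study of the same design would find out. Evaluations that inform important decisions should report the number of labels per item as well as the number of items.

## Appendix A: Proof Details

### Proof of Lemma 3

*Shares.* Independently split each hidden bit into $k+1$ shares, uniformly subject to their XOR being that bit. Decode by XOR.

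For each NAND gate and each pair $s,s'$ of shares, one from each input, add the bits $z=ss'$ and $z'=s\oplus s'$. The equation $s+s'=2z+z'$ forces these values. Every gate is now a parity condition

$$\tau_1\oplus\dots\oplus\tau_r=0,\qquad r=O(1).$$

Each term is a constant, a visible bit, a share, or a product of shares of two different hidden bits.

*Grids.* Give each parity condition a grid with rows $1\le h\le k+1$ and columns $1\le i\le r$. For $0<i<r$, let $X_{1,i},\dots,X_{k+1,i}$ be fresh shares of $\tau_1\oplus\dots\oplus\tau_i$. Set $X_{h,0}=X_{h,r}=0$ and

$$Y_{h,i}=\bigoplus_{h'\le h}(X_{h',i-1}\oplus X_{h',i}).$$

For a solution, $Y_{0,i}=0$ and $Y_{k+1,i}=\tau_i$. We use these boundary values directly and make the other $Y_{h,i}$ auxiliary bits. Cell $(h,i)$ has two further bits $Z_{h,i},Z'_{h,i}$ and the equation

$$Y_{h-1,i}+Y_{h,i}+X_{h,i-1}+X_{h,i}=2Z_{h,i}+4Z'_{h,i}.$$

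For a solution the left side is even, so it determines the two new bits. This proves property 1. Summing all cell equations modulo two returns the parity condition, which proves property 2.

*Hiding.* Assign each auxiliary grid bit to the cell with its subscripts. Its anchor is $\tau_i$ if that term is visible. No other bits have anchors.

Select $k$ auxiliary bits. In each grid, choose a row $h^*$ containing none of them. Conditional on all shares of the hidden bits, the nonconstant $X$ bits outside these rows are independent and uniform. In a row $h<h^*$, all bits of cell $(h,i)$ are functions of these uniform bits. In a row $h>h^*$, they are functions of these bits and $\tau_i$, as we see by computing $Y$ backwards from $Y_{k+1,i}=\tau_i$.

Thus each selected bit is a function of the uniform bits, its anchor, and at most one share of each hidden bit. Altogether at most $k$ shares of each hidden bit occur, and those shares are independent and uniform. Only $O(1)$ random bits are involved, so the law can be computed by enumeration. This proves property 3. ∎

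### Proof of Lemma 4

*Ordering the blocks.* Index the groups by $\{1,\dots,b\}^{2k}$. Two groups *clash* if they agree in some coordinate. A set of $k$ groups is *free* if no two of its members clash. The number of free sets is

$$\frac{\bigl(b(b-1)\cdots(b-k+1)\bigr)^{2k}}{k!}=\bigl(1-O(1/b)\bigr)\frac{m^k}{k!}.$$

Join two free sets if every member of one clashes with every member of the other. Adjacent sets are disjoint, and their union contains no other free set.

This graph is regular, because permuting the symbols in each coordinate acts transitively on it. Let $\Delta$ be its degree. The graph is also connected. Any two free sets $\{x^i\}$ and $\{y^i\}$, indexed modulo $k$, have the common neighbor $\{z^i\}$ given by

$$z^i_c=x^{i+c}_c\quad(1\le c\le k),\qquad z^i_c=y^{i+c}_c\quad(k<c\le2k).$$

Replace each edge by two opposite arcs. An Euler circuit then visits every free set exactly $\Delta$ times.

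A *block* chooses one slot from each group of a free set. We order its slots arbitrarily. Each free set has $(p(C-1))^k$ blocks, a multiple of $\Delta$. By repeating the Euler circuit, we can list all $B$ blocks in a cycle so that consecutive blocks have adjacent free sets. Put $S=Bn^k$.

*Two families of sign vectors.* Index positions by $t\in\{0,1\}^d$. For $\alpha\subseteq\{1,\dots,d\}$, define

$$\psi_\alpha(t)=(-1)^{|\alpha|}\Bigl(2\prod_{i\in\alpha}t_i-1\Bigr),\qquad \chi_\alpha(t)=\prod_{i\in\alpha}(1-2t_i).$$

Both are sign vectors, and the $\psi_\alpha$ form a basis of $\mathbb R^n$. Expanding the product gives

$$\chi_\alpha=[\,|\alpha|\text{ is even}\,]\,\psi_\emptyset+\sum_{\emptyset\ne\alpha'\subseteq\alpha}2^{|\alpha'|-1}\psi_{\alpha'}. \tag{8}$$

List the $n^k$ tuples $(\alpha_1,\dots,\alpha_k)$ as $kd$-bit integers. Put the all-ones tuple first and the others in increasing order. For each tuple, make one round of the block cycle. This gives steps $s=1,\dots,S$, each with a block $J_s$ and a tuple.

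Work in the direct sum of one copy of $(\mathbb R^n)^{\otimes k}$ for each block. In the copy for $J_s$, put

$$A_s=\psi_{\alpha_1}\otimes\dots\otimes\psi_{\alpha_k},\qquad H_s=\chi_{\alpha_1}\otimes\dots\otimes\chi_{\alpha_k},$$

except that $H_s=A_s$ in the first round. The $A_s$ form a basis. By (8),

$$H_s=\sum_{r\le s}\kappa_{sr}A_r,\qquad \kappa_{sr}\ge0,\qquad \kappa_{ss}\ge1.$$

After the first round, $\log_2\kappa_{ss}\ge\sum_i|\alpha_i|-k$. For $r\le B$ we have $\kappa_{sr}=[s=r]$, because the all-ones tuple is contained in no other tuple.

*Weights.* Set $H_0=0$ and $T_s=A_s-H_{s-1}$. The $T_s$ form a basis by triangularity. Define weights backwards by

$$\omega_{S+1}=1,\qquad \omega_r=\sum_{s=r}^S\kappa_{sr}\,\omega_{s+1}.$$

Then $\sum_{r\le S}\omega_rA_r=\sum_{s\le S}\omega_{s+1}H_s$, and hence $\sum_{s\le S}\omega_sT_s=H_S$. Let $\eta=1/\sum_{s\le S}\omega_s$ and $\lambda_s=\eta\,\omega_s$. The vector $\lambda$ is a probability vector, and

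$$\Bigl\|\sum_s\lambda_sT_s\Bigr\|_\infty=\eta. \tag{9}$$

We have $\omega_r\ge\kappa_{rr}\omega_{r+1}$, and a tuple has average total size $kd/2$. Therefore

$$\log_2\frac1\eta\ \ge\ \sum_s\log_2\kappa_{ss}\ \ge\ B\Bigl(n^k\Bigl(\frac{kd}2-k\Bigr)-kd\Bigr)\ \ge\ \Bigl(\frac12-\frac2d\Bigr)S\,kd.$$

This is the claimed bound on $\eta$.

The sequence $\lambda$ is nonincreasing and is constant on the first round. So $1/S\le\lambda_1\le1/B$. Each weight in a later round is at most the average weight in the preceding round. For $s\sim\lambda$ and every block $J$, it follows that

$$\frac1S\le\mathbb P(J_s=J)\le\frac2B,\qquad \mathbb P(s>1,\ J_{s-1}=J)\le\frac2B. \tag{10}$$

*The laws.* To draw from $\nu_\beta$, choose $s\sim\lambda$. Independently choose uniform signs $\sigma_1,\dots,\sigma_k$ with product $\beta$, and uniform signs $\sigma'_1,\dots,\sigma'_k$ with product $-\beta$.

Give the $i$th slot of $J_s$ the $i$th factor of $A_s$, multiplied by $\sigma_i$. If $s>1$, give the $i$th slot of $J_{s-1}$ the $i$th factor of $H_{s-1}$, multiplied by $\sigma'_i$. All other slots are zero. This is a display, because adjacent free sets are disjoint.

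*Property 1.* Let $\Xi(\xi)$ have component $\xi_{f_1}\otimes\dots\otimes\xi_{f_k}$ in the block $(f_1,\dots,f_k)$. The union of two adjacent free sets contains no other free set, so only $J_s$ and $J_{s-1}$ have all their slots lit. Hence $\Xi(\xi)=\beta T_s$. Let $W$ be the composition of $\Xi$ with the linear functional that equals one on every $T_s$.

*Property 2.* Any $k-1$ signs of either family are independent and uniform. The probability of an outcome of $k$ readings can therefore depend on $\beta$ only if its reported slots form a block $J$. Suppose it reports entries $\epsilon_1,\dots,\epsilon_k$ at positions $t_1,\dots,t_k$. Conditioning on $s$ gives

$$p_+-p_-=2^{1-k}\,\epsilon_1\cdots\epsilon_k\sum_s\lambda_s\,T_s(J;t_1,\dots,t_k).$$

By (9), its absolute value is at most $2^{1-k}\eta$. The steps with $J_s=J$ alone give $p_++p_-\ge2^{1-k}/S$ by (10). This proves the property.

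*Properties 3 and 4.* By symmetry, each group meets a fraction $k/m$ of the blocks. Property 3 then follows from (10).

A code consists of the tuple, the place in the block cycle, and the signs. The cycle is stored in a table with $O_b(p^k)$ entries. The preceding tuple is obtained by subtracting one modulo $2^{kd}$. Each entry of $\psi_\alpha$ or $\chi_\alpha$ takes $O(d)$ gates. Checking the sign products and routing the vectors to their groups takes $O_b(n)$ further gates. This proves property 4. ∎
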